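# Online Clustering of Processes Without the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of time series generated by $k$ unknown stationary ergodic processes, when $k$ is not given. For finitely many sequences this problem has no consistent solution, even if the sequences are independent. We show that in the online setting the order in which the sequences arrive can reveal $k$. For independent sequences, and for an arbitrary class of possible limiting statistics of their hidden labels, we give a necessary and sufficient condition for a consistent algorithm to exist. No mixing or other restriction is placed on the processes. A single polynomial-time algorithm finds $k$ and the clusters for every periodic order of arrival, every Markov order with an invertible transition matrix, and a generic stationary order. It does so even under dependence of unknown finite range between the sequences. Under arbitrary dependence, in contrast, knowledge of the arrival statistics suffices only if it determines $k$.

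## 1 Introduction

This paper concerns the online clustering model of Khaleghi, Ryabko, Mary and Preux [7]. A learner watches an expanding collection of sequences, each of which keeps getting longer. Every sequence comes from one of $k$ unknown stationary ergodic processes, and the learner has to group the sequences by source. The algorithm of [7] is eventually correct on every fixed set of sequences, but it must be told $k$. Removing this input is the problem posed at the end of that paper.

**Motivation.** No test can consistently decide whether two independent stationary ergodic samples have the same distribution [14]. Consistency results for unknown $k$ have therefore relied on restricting the processes, for instance by known mixing rates [13]. This gives up the generality that makes the framework attractive.

The impossibility theorem, however, is about two sequences. An online learner meets infinitely many, and meets them in some order: sources may take turns, come in bursts, or follow a season. We ask when qualitative knowledge of this order can replace knowledge of $k$, with the processes left unrestricted.

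**Results.** Call the limiting word frequencies of the hidden label sequence its *arrival law*. Suppose the learner knows only that this law lies in a set $\mathcal Z$. The set is arbitrary, and its members may have any finite numbers of labels.

Our main result, Theorem 3.1, determines for which $\mathcal Z$ independent sequences can be clustered consistently. There is exactly one obstruction, which we call a *forgery*. It occurs when members of $\mathcal Z$ with more labels can be produced by randomly splitting the labels of laws close to another member, with vanishing confusion between the original labels. If there is no forgery, both $k$ and the clusters can be found almost surely. If there is one, $k$ cannot be estimated even in probability.

Theorem 3.2 gives an explicit polynomial-time algorithm for a generic class of arrival laws, and shows that this class is maximal among those closed under invertible label noise. For example, one cluster can be told from two whenever the arrival law of the two is not i.i.d., and this exception cannot be removed. A variant of the algorithm tolerates local dependence of unknown range.

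Theorem 3.3 is a converse to [7]. If the dependence between sequences is arbitrary, consistency is possible only when all members of $\mathcal Z$ have the same number of labels.

**Related work.** The notion of consistency comes from [13], and its online form from [7, 8]. We take from [7] the ideas of favouring early sequences and of monitoring the separation between candidate centres. The centres are chosen by a weighted version of farthest-point traversal [4]. Khalifa [9] estimates $k$ from a growing number of sequences generated by finite-state Markov or hidden Markov models. We know of no earlier consistent estimator of $k$ for unrestricted stationary ergodic processes.

That dependence among hidden labels helps identification is known for nonparametric hidden Markov models [1, 3]. Lehéricy [10] estimates their order, for an invertible transition matrix, by thresholding singular values; see also [6]. The test in Theorem 3.2 adapts this idea to individual label sequences and dependent observations. Theorem 3.1 needs a different method. It covers arrival laws of deficient rank, and recovers $k$ even in cases where the data form a hidden Markov model of smaller order.

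Topological criteria for testing go back to [2] for i.i.d. data and [11] for ergodic processes, and our lower bounds are category arguments in that tradition. For general hypotheses about ergodic processes, consistency in probability does not imply almost sure consistency [16]. In Theorem 3.1 the two are equivalent.

**Outline.** Section 2 sets up the problem. Section 3 states and proves the theorems, Section 4 applies them to examples, and Section 5 lists the questions that remain.

## 2 Preliminaries

**Notation.** Write $[k]=\{1,\dots,k\}$. Observations are real numbers. Let $B_1,B_2,\dots$ list the half-open dyadic cubes of all dimensions. We represent a process $\rho$ by the vector $(\rho(B_j))_{j\ge1}$. A sample of length $n$ is represented by the vector whose $j$th coordinate is the frequency of $B_j$ in the sample for $j\le n$, and $0$ for $j>n$. We use the distributional distance in the form
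$$d(u,v)=\sum_{j\ge1}2^{-j}|u_j-v_j|.$$
It is bounded by $1$, is convex in each argument, and separates processes. If $X_1,X_2,\dots$ has stationary ergodic law $\rho$, the ergodic theorem gives
$$d(X_{1..n},\rho)\to0\quad\text{a.s.}\tag{1}$$

Let $\Lambda_k$ be the set of stationary laws on $[k]^{\mathbb N}$. A *pattern* is a finite word over $[k]\cup\{*\}$, where $*$ matches any letter. For $\lambda\in\Lambda_k$, $\lambda(w)$ is the probability that the sequence begins with the pattern $w$. The set $\Lambda_k$ is compact in the metric
$$D(\lambda,\kappa)=\sum_{h\ge1}2^{-h}\max_{w\in[k]^h}|\lambda(w)-\kappa(w)|.$$
For $y\in[k]^t$, let $\langle y\rangle\in\Lambda_k$ be the law of the periodic sequence $yyy\cdots$ started at a uniformly random position.

**Online Clustering Protocol.** An *instance* consists of distinct stationary ergodic processes $\rho_1,\dots,\rho_k$, a label sequence $z\in[k]^{\mathbb N}$, and a random infinite array $\mathbf X$ whose $i$th row $X^i$ has law $\rho_{z_i}$. At time $t$ the learner sees the first $n_i(t)$ entries of each row $i\le N(t)$, and outputs a partition of $[N(t)]$. The functions $N$ and $n_i$ are fixed, finite, nondecreasing and unbounded. The labels are never shown.

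The rows have *range* $m$ if any two sets of rows whose index sets are at distance more than $m$ are independent. Range $0$ means independent rows.

**Definition 2.1 (Arrival law, promise).** A sequence $z$ has *arrival law* $\lambda$ if $\langle z_{1..t}\rangle\to\lambda$, that is, if the frequency of each word $w$ in $z$ tends to $\lambda(w)$. A *promise* is a family $\mathcal Z=\bigcup_k\mathcal Z_k$, where $\mathcal Z_k\subset\Lambda_k$ is closed under permutations of the labels and $\lambda(a)>0$ for all $\lambda\in\mathcal Z_k$ and $a\in[k]$. An *instance for* $\mathcal Z$ is an instance whose labels have an arrival law in $\mathcal Z_k$.

No speed of convergence is assumed. Labels drawn from a stationary ergodic law $\lambda$ have arrival law $\lambda$ almost surely, so our positive results also cover random arrivals.

**Definition 2.2 (Consistency).** An algorithm is *prefix-consistent* on an instance if, almost surely, for every $N$ its output restricted to $[N]$ is eventually the partition induced by $z_{1..N}$. It is *consistent* if, in addition, almost surely its output eventually has exactly $k$ parts.

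Prefix-consistency is the requirement of [7], where the number of parts is supplied.

A *channel* is a $k\times l$ stochastic matrix $W$. Applying it independently to every label turns $\kappa\in\Lambda_k$ into the law $\kappa W\in\Lambda_l$ given by
$$(\kappa W)(b_1\cdots b_h)=\sum_{a_1,\dots,a_h}\kappa(a_1\cdots a_h)\prod_{j=1}^hW(a_j,b_j).\tag{2}$$
The *error* of $W$ measures how well the input can be recovered from the output:
$$\operatorname{err}(W)=\min_{g:[l]\to[k]}\ \max_{a\in[k]}\sum_{b:\,g(b)\ne a}W(a,b).$$
It is continuous in $W$. A channel of error zero splits each label at random into sublabels.

**Definition 2.3 (Forgery).** A *forgery* at $\lambda\in\mathcal Z_k$ is a sequence of laws $\kappa_n\in\Lambda_k$ and $k\times l_n$ channels $W_n$ such that
$$\kappa_n\to\lambda,\qquad \operatorname{err}(W_n)\to0,\qquad l_n>k,\qquad \kappa_nW_n\in\mathcal Z_{l_n}.$$
The laws $\kappa_n$ need not belong to $\mathcal Z$.

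**Standard facts.** Let $\mathcal S$ be the compact set of stationary binary processes, on which $d$ induces the weak topology.

**(F1)** The ergodic processes form a dense $G_\delta$ subset of $\mathcal S$ [12]. As $\mathcal S$ has no isolated points, the set $\mathcal E_k$ of $k$-tuples of distinct ergodic processes is a dense $G_\delta$ in $\mathcal S^k$.

**(F2)** Every member of $\Lambda_k$, ergodic or not, is the arrival law of some sequence [15].

**(F3)** Suppose that at most $t$ variables with values in $[0,1]$ can be divided into $r$ classes, each consisting of independent variables. Then their sum deviates from its mean by more than $s$ with probability at most $2r\exp(-2s^2/(r^2t))$. This is Hoeffding's inequality [5] applied to each class.

**Candidate clusterings.** We describe our algorithms for the schedule $N(t)=n_i(t)=t$. For any other schedule, run them on the largest square corner of $\mathbf X$ available and put the remaining rows in the cluster of row $1$. Set $H=\lceil\log_2t\rceil$ for $t\geq2$. Ties go to the smallest index, and dependence on $t$ is usually suppressed.

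> **Algorithm 1: Candidate clusterings**
>
> INPUT: $x_i=X^i_{1..t}$ for $i\le t$.
>
> 1. Set $c_1=1$ and $\gamma_1=1$.
> 2. For $l=2,\dots,H$, let $c_l$ maximize $\frac1i\min_{b<l}d(x_i,x_{c_b})$ over $i\le t$, and let $\gamma_l$ be the maximum.
> 3. For $l\le H$, define $f_l(x)=\operatorname{argmin}_{b\le l}d(x,x_{c_b})$ and $y^l=(f_l(x_1),\dots,f_l(x_t))$.
>
> OUTPUT: the labellings $y^l$ and the separations $\gamma_l$, for $l\le H$.

## 3 Theoretical Results

**Theorem 3.1.** *Let $\mathcal Z$ be any promise, and consider all instances for $\mathcal Z$ with independent rows. The following are equivalent.*

***i.*** *Some algorithm is consistent on every instance.*

***ii.*** *Some estimator converges to $k$ in probability on every instance.*

***iii.*** *There is no forgery at any member of $\mathcal Z$.*

*If the label frequencies $\lambda(a)$, $\lambda\in\mathcal Z$, are bounded away from zero, these conditions are also equivalent to:*

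***iv.*** *Some algorithm, on every instance and for every $N$, clusters the first $N$ rows correctly with probability tending to one.*

To obtain an explicit algorithm we use a rank condition. For $\lambda\in\Lambda_k$, $q\ge0$ and $h\ge1$, let $M_{q,h}(\lambda)$ be the matrix with rows indexed by $(u,v)\in[k]^h\times[k]^h$, columns indexed by $b\in[k]$, and entries $\lambda(u*^qb*^qv)$. Say that $\lambda$ has *full rank at gap $q$* if this matrix has rank $k$ for some $h$. *Full rank* means full rank at gap $0$.

> **Algorithm 2: Online clustering without $k$**
>
> At each time $t$, run Algorithm 1. Accept $l=1$, and accept each $l\in\{2,\dots,H\}$ that passes the chosen test.
>
> OUTPUT: the partition induced by $y^l$ for the largest accepted $l$.

The *rank test at gap $q$* passes $l$ if, for some $h\ge1$ with $l^{2h+1}\le t^{1/6}$, the $l$th largest singular value of $M_{q,h}(\langle y^l\rangle)$ exceeds $t^{-1/4}$. With this test and $q\le H$, each step takes a number of arithmetic operations and comparisons polynomial in $t$. We read $1/0$ as $\infty$.

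**Theorem 3.2.** ***i.*** *Algorithm 2 with the rank test at gap $0$ is consistent whenever the rows are independent and the arrival law has full rank.*

***ii.*** *If each $l$ is tested at gap $q=\lfloor\min(H,1/\gamma_l)\rfloor$, the algorithm is consistent whenever the rows have some finite range and the arrival law has full rank at every gap.*

***iii.*** *The promise of all full-rank laws is closed under $\lambda\mapsto\lambda K$ for invertible square channels $K$. No strictly larger promise with this closure property admits a consistent algorithm, even for independent rows.*

Some restriction on the dependence between rows is unavoidable.

**Theorem 3.3.** *Allow arbitrary dependence between the rows. There is an algorithm that is prefix-consistent on all instances for $\mathcal Z$ if and only if all members of $\mathcal Z$ have the same number of labels.*

Before the proofs, we explain the mechanism behind Theorem 3.1.

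An ergodic process can imitate a mixture of several processes for any finite time, so one cluster can look like several. If the rows are independent, each row chooses its apparent component independently of the others. The apparent labels are therefore the true labels passed through a channel. As the rows grow, different true clusters cease to be confused, and the error of this channel tends to zero. Thus spurious clusterings can only produce statistics of the kind described in Definition 2.3.

The learner has to reject these statistics without knowing the true arrival law. Fix a countable dense set in each $\Lambda_j$. Consider triples $(j,F,\varepsilon)$, where $F\subset\Lambda_j$ is a closed ball of positive rational radius centred in that set, and $\varepsilon>0$ is rational. For $l>j$ the set
$$C_l(j,F,\varepsilon)=\{\kappa W:\ \kappa\in F,\ W\text{ a }j\times l\text{ channel},\ \operatorname{err}(W)\le\varepsilon\}$$
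is compact. Call the triple a *guard* if $C_l(j,F,\varepsilon)\cap\mathcal Z_l=\emptyset$ for every $l>j$. Fix a list of all guards.

It remains to decide how many guards to consult. A fixed number may miss the relevant one. A number that grows with time may keep rejecting the correct clustering, because its statistics can converge arbitrarily slowly. We consult $1/\gamma_l$ guards. This number stays bounded for the correct $l$ and diverges for all larger ones.

Accordingly, the *guard test* passes $l$ if
$$D\big(\langle y^l\rangle,\,C_l(j,F,\varepsilon)\big)>2t^{-1/3}$$
for every guard with $j<l$ among the first $\lfloor\min(t,1/\gamma_l)\rfloor$ on the list. Since $\mathcal Z$ is arbitrary, we make no computational claim for this test.

### 3.1 Proofs

In the next two propositions, fix an instance whose rows have finite range $m$ and whose arrival law $\lambda$ gives every label positive frequency. Let $W_l$ be the channel induced by the classifier $f_l$, with its centres held fixed:
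$$W_l(a,b)=\rho_a\{x\in\mathbb R^t:f_l(x)=b\}.$$

**Proposition 3.1.** *The following hold almost surely as $t\to\infty$.*

*(a) $\liminf\gamma_k>0$ and $\max_{k<l\le H}\gamma_l\to0$.*

*(b) $\max_{k\le l\le H}\operatorname{err}(W_l)\to0$.*

*(c) There are permutations $g_t$ of $[k]$ such that $g_t(y^k_i)=z_i$ holds eventually for each fixed $i$, and holds for all but $o(t)$ indices $i\le t$. In particular $\langle g_t(y^k)\rangle\to\lambda$.*

**Proof.** The numbers $\gamma_l$ are nonincreasing in $l$, and $\gamma_l\le1/c_l$. Fix $\eta>0$. If $\gamma_{k+1}\ge\eta$, then $c_1,\dots,c_{k+1}\le1/\eta$, and the corresponding samples are at mutual distances at least $\eta$. Two of them have the same label. By (1), applied to the first $\lfloor1/\eta\rfloor$ rows, this is impossible for large $t$. Hence $\gamma_{k+1}\to0$.

Let $\Delta$ be the least distance between two of the $\rho_a$, with $\Delta=1$ if $k=1$. Let $i_a$ be the first row with label $a$. We have
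$$\min_{b\le k}d(x_{i_a},x_{c_b})\le i_a\gamma_{k+1}\to0.$$
So, for large $t$, each $\rho_a$ is within $\Delta/8$ of one of the first $k$ centres. This matches those centres bijectively with the processes. If $k\ge2$ and $c_k$ is matched with $\rho_a$, then $x_{i_a}$ is eventually at distance at least $3\Delta/4$ from the first $k-1$ centres. Thus $\gamma_k\ge3\Delta/(4\max_ai_a)$. Since $\gamma_1=1$, this proves (a).

Let $g(b)$ be the index of the process nearest to $x_{c_b}$. Suppose that $l\ge k$ and $d(x,\rho_a)<\Delta/8$. The centre chosen by $f_l$ is within $\Delta/4$ of $x$, and hence within $3\Delta/8$ of $\rho_a$. Therefore $g(f_l(x))=a$. It follows that
$$\operatorname{err}(W_l)\le\varepsilon_t:=\max_a\rho_a\{d(X_{1..t},\rho_a)\ge\Delta/8\},$$
and $\varepsilon_t\to0$ by (1). This proves (b).

For large $t$, the restriction $g_t$ of $g$ to $[k]$ is a permutation, and $g_t(y_i^k)=z_i$ unless $d(x_i,\rho_{z_i})\ge\Delta/8$. A fixed row is exceptional only finitely often. By (F3) with $r=m+1$ and the Borel–Cantelli lemma, eventually at most $t\varepsilon_t+t^{2/3}$ rows are exceptional. ∎

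Let $\tilde{\mathbf X}$ be an independent copy of $\mathbf X$. Apply $f_l$ to the rows of its $t\times t$ corner to obtain $\tilde y^l$, and put $\pi_l=\mathbb E[\langle\tilde y^l\rangle\mid\mathbf X]$.

**Proposition 3.2.** *Almost surely, for all large $t$, all $l\le H$ and all patterns $w$ of length at most $3H$,*
$$|\langle y^l\rangle(w)-\pi_l(w)|\le t^{-1/3}.$$

**Proof.** Fix $l$, $w$ and a deterministic tuple $c\in[t]^l$. Consider the nearest-centre classifier defined by the rows in $c$. A *window* is a cyclic interval of $|w|$ positions in $[t]$. Discard the windows that wrap around, and those containing a position within distance $m$ of an index in $c$. At most $3H(1+(2m+1)H)$ windows are discarded, which is less than $t^{2/3}/2$ for large $t$.

The rows in the remaining windows are jointly independent of the centre rows. Condition on the centre rows. The indicators that the labels of the remaining windows match $w$ then have the same joint law for $\mathbf X$ as for $\tilde{\mathbf X}$. Indicators whose starting positions are congruent modulo $r=3H+m$ are independent. By (F3), the sum of all these indicators deviates from its mean by more than $t^{2/3}/2$ with probability at most
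$$2r\exp\big(-t^{1/3}/(2r^2)\big).$$
Outside this event, the asserted inequality holds for the classifier defined by $c$.

There are $\exp(O(H^2))$ triples $(l,w,c)$, so the union bound is summable in $t$. By the Borel–Cantelli lemma, the inequality eventually holds for all triples, including those with the centres chosen by Algorithm 1. ∎

**Proof of Theorem 3.1.** Clearly i implies ii and iv.

**Sufficiency: iii implies i.** We use Algorithm 2 with the guard test. Let $\lambda\in\mathcal Z_k$ be the arrival law.

There is a guard $(k,F,\varepsilon)$ with $\lambda$ in the interior of $F$. Otherwise, for each $n$, take one of our balls of radius $1/n$ with $\lambda$ in its interior, and take $\varepsilon=1/n$. The failure of this triple to be a guard supplies $\kappa_n$ and $W_n$, and these form a forgery at $\lambda$.

By Proposition 3.1(a), for large $t$ this guard is consulted for every $l>k$. Also $\langle z_{1..t}\rangle\in F$ eventually, and $\operatorname{err}(W_l)\le\varepsilon$ for all these $l$ by Proposition 3.1(b). Hence
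$$\langle z_{1..t}\rangle W_l\in C_l(k,F,\varepsilon).$$
Since the rows are independent, $\pi_l(w)=(\langle z_{1..t}\rangle W_l)(w)$ whenever $|w|\le t$. Proposition 3.2 therefore gives
$$D\big(\langle y^l\rangle,\langle z_{1..t}\rangle W_l\big)\le t^{-1/3}+2^{-H}\le2t^{-1/3}.$$
From some time on, every $l>k$ is rejected.

By Proposition 3.1(a), only finitely many guards are ever consulted for $l=k$. For those with $j<k$, the sets $C_k$ are compact and miss $\mathcal Z_k$. They are thus at positive distance from the finite set of relabellings of $\lambda$. By Proposition 3.1(c), $\langle y^k\rangle$ approaches this finite set. So $k$ is accepted from some time on, and Proposition 3.1(c) gives consistency.

**Necessity.** Suppose there is a forgery at $\lambda\in\mathcal Z_k$. We refute ii and iv by one construction, which uses only binary processes.

For $z\in[k]^{\mathbb N}$ and $\mu\in\mathcal S^k$, let $P_{z,\mu}$ be the law of an array with independent rows of laws $\mu_{z_i}$. For a $k\times l$ channel $W$ and $\sigma\in\mathcal S^l$, let $(W\sigma)_a=\sum_bW(a,b)\sigma_b$. If the $Y_i$ are independent with laws $W(z_i,\cdot)$, then
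$$P_{z,W\sigma}=\mathbb E\,P_{Y,\sigma}.\tag{3}$$
If $z$ has arrival law $\kappa$, then $Y$ almost surely has arrival law $\kappa W$, by (F3) and the Borel–Cantelli lemma.

Define events $E_t$ and a constant $\theta$ as follows.

- If ii is assumed, $E_t$ is the event that the estimate at time $t$, taken to be an integer, differs from $k$. Set $\theta=1/2$.
- If iv is assumed and all label frequencies are at least $p>0$, $E_t$ is the event that rows $2a-1$ and $2a$ are separated at time $t$ for some $a\le k$. Set $\theta=p^2/4$.

Let $v_0=1\,1\,2\,2\cdots k\,k$. In both cases the probability of $E_t$ must tend to zero on every instance with arrival law $\lambda$ whose labels begin with $v_0$. Note that $P_{z,\mu}(E_t)$ is continuous in $\mu$ and depends on $z$ only through $z_{1..N(t)}$.

*Claim.* For every nonempty open $U\subset\mathcal S^k$ and every $j\ge1$, there are $\mu\in U$ and $\kappa\in\Lambda_k$ such that:

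- $|\kappa(w)-\lambda(w)|<1/j$ for all words of length at most $j$;
- $\liminf_tP_{z,\mu}(E_t)>\theta$ for every $z$ that begins with $v_0$ and has arrival law $\kappa$.

To prove the claim, choose $\mu'\in U$ and $\delta>0$ such that $U$ contains all tuples within $2\delta$ of $\mu'$ in each coordinate. In the second case also take $\delta<p/2$. Choose $(\kappa,W)$ far enough along the forgery that the first condition holds and $\operatorname{err}(W)<\delta$. Let $g:[l]\to[k]$ attain this error.

By (F1) there is $\sigma\in\mathcal E_l$ with $d(\sigma_b,\mu'_{g(b)})<\delta$ for all $b$. Put $\mu=W\sigma$. By convexity and $d\le1$, we have $d(\mu_a,\mu'_a)<2\delta$, so $\mu\in U$.

For almost every $Y$ in (3), $P_{Y,\sigma}$ is an instance for $\mathcal Z$ with $l>k$ clusters. In the first case, dominated convergence gives $P_{z,\mu}(E_t)\to1$. In the second case it gives
$$P_{z,\mu}(E_t)\to\Pr(Y_{2a-1}\ne Y_{2a}\text{ for some }a\le k).$$
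Since $l>k$, there are $b\ne b'$ with $g(b)=g(b')=a$ for some $a$. From $p\le(\kappa W)(b)\le W(a,b)+\delta$ we get $W(a,b)\ge p/2$, and likewise for $b'$. The limit is therefore at least $p^2/2$. This proves the claim.

We now combine infinitely many such errors in one instance. Write $\mathcal E_k=\bigcap_jO_j$, with each $O_j$ open and dense. Start with $U_0=\mathcal S^k$. As soon as $U_{j-1}$ has been chosen, make the following choices.

- Let $(\mu^j,\kappa^j)$ be given by the claim for $U_{j-1}$ and $j$.
- Let $\zeta^j$ be a sequence with arrival law $\kappa^j$, using (F2).
- Let $\beta_j\ge0$ be such that, for every prefix $v$ of $\zeta^j$ and every word $w$ of length at most $j$,
$$\big|\#_w(v)-|v|\lambda(w)\big|\le|v|/j+\beta_j,\tag{4}$$
where $\#_w(v)$ counts the occurrences of $w$ in $v$.

At stage $j\ge1$ we have $U_{j-1}$ and words $v_0,\dots,v_{j-1}$. Put $z^j=v_0\cdots v_{j-1}\zeta^j$, which has arrival law $\kappa^j$. Choose $t_j\ge j$ with $P_{z^j,\mu^j}(E_{t_j})>\theta$. By continuity and the density of $O_j$, there is a nonempty open set $U_j$ with
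$$\overline{U_j}\subset U_{j-1}\cap O_j\cap\{\mu:P_{z^j,\mu}(E_{t_j})>\theta\}.$$
Now $\beta_{j+1}$ is available. Finish the stage by taking a prefix $v_j$ of $\zeta^j$ with
$$|v_j|\ge N(t_j),\qquad |v_j|\ge j\sum_{i=1}^{j+1}(\beta_i+i).\tag{5}$$

Let $z=v_0v_1v_2\cdots$. By compactness there is $\rho\in\bigcap_j\overline{U_j}$, and $\rho\in\mathcal E_k$. Since $z$ agrees with $z^j$ in the first $N(t_j)$ places, we have $P_{z,\rho}(E_{t_j})>\theta$ for every $j$.

It remains to check that $z$ has arrival law $\lambda$. Fix a word $w$ of length $h$. Let $z_{1..n}$ end in $v_{j+1}$, where $j\ge h$, and let $v_i'$ be the part of $v_i$ that it contains. By (4),
$$|\#_w(z_{1..n})-n\lambda(w)|\le|v_0\cdots v_{h-1}|+\sum_{i=h}^{j+1}\frac{|v_i'|}{i}+\sum_{i=h}^{j+1}(\beta_i+h).$$
The first term is constant. The second is $o(n)$, because each $v_i$ is finite and $1/i\to0$. The third is at most $n/j$ by (5). Thus $P_{z,\rho}$ is an instance for $\mathcal Z$ on which the probability of $E_t$ does not tend to zero, a contradiction. ∎

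**Proof of Theorem 3.2. i and ii: Consistency.** Let $m$ be the range of the rows. For large $t$, every $l>k$ is tested at a gap $q\ge m$. In i this holds because $m=0$, and in ii it follows from Proposition 3.1(a). The patterns used have length $2h+2q+1\le3H<t$.

In each window, the middle row of $\tilde{\mathbf X}$ is independent of the rows carrying $u$ and $v$. Hence
$$\pi_l(u*^qb*^qv)=\frac1t\sum_{i=1}^t\alpha_i(u,v)\,W_l(z_i,b),$$
where $\alpha_i(u,v)$ is the conditional probability, given $\mathbf X$, of seeing $u$ and $v$ in the window centred at $i$. Every row of $M_{q,h}(\pi_l)$ is thus a combination of the $k$ rows of $W_l$, so this matrix has rank at most $k$.

By Proposition 3.2, it differs from $M_{q,h}(\langle y^l\rangle)$ by at most $t^{1/12}t^{-1/3}=t^{-1/4}$ in Frobenius norm. So eventually every $l>k$ is rejected.

For $l=k\ge2$, only finitely many gaps are used, by Proposition 3.1(a). For each of them fix $h$ such that $M_{q,h}(\lambda)$ has rank $k$. Relabelling does not change singular values. By Proposition 3.1(c), the $k$th singular value of $M_{q,h}(\langle y^k\rangle)$ has a positive limit. So $k$ is accepted from some time on, as it always is when $k=1$. Proposition 3.1(c) completes the proof.

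**iii: Maximality.** Let $V(\lambda)$ be the span of the vectors $(\lambda(ubv))_b$ over all words $u,v$, possibly empty. Summing over outer letters shows that it is the increasing union of the row spaces of the matrices $M_{0,h}(\lambda)$. So $\lambda$ has full rank exactly when $V(\lambda)$ is the whole space.

Formula (2) makes sense for any real matrix $A$, and gives
$$V(\lambda A)\subset V(\lambda)A.\tag{6}$$
Moreover,
$$\lambda A=\lambda A'\quad\text{if }vA=vA'\text{ for all }v\in V(\lambda).\tag{7}$$
To see (7), replace $A$ by $A'$ in one factor of (2) at a time. At each step the matrix being replaced acts on a vector in $V(\lambda)$.

If $\lambda$ has full rank and $K$ is invertible, then $\lambda=(\lambda K)K^{-1}$, and (6) shows that $\lambda K$ has full rank.

Now let $\mathcal Z$ have the closure property and contain all full-rank laws. Suppose it also contains $\lambda\in\Lambda_l$ for which $V=V(\lambda)$ has dimension $r<l$. The sum of the coordinates is a nonzero functional on $V$. Complete it to a basis of the dual of $V$ using $r-1$ coordinate functionals. Let $G$ be the deterministic $l\times r$ channel that keeps those $r-1$ labels and merges all the others. Then $v\mapsto vG$ is a bijection from $V$ to $\mathbb R^r$.

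Let the $r\times l$ matrix $T$ represent its inverse. The rows of $T$ sum to one, because $G$ preserves sums. Put $\kappa=\lambda G$. By (7), $\kappa T=\lambda$. By (6), $\kappa$ has full rank, so $\kappa\in\mathcal Z_r$.

Given $n$, choose an $r\times l$ channel $R$ with strictly positive entries and error below $1/n$. For $\eta\in(0,1)$ put
$$W=(1-\eta)R+\eta T,\qquad K=(1-\eta)GR+\eta I.$$
For small $\eta$, $W$ is a channel with error below $1/n$. The determinant of the channel $K$ is a polynomial in $\eta$ that equals $1$ at $\eta=1$, so we can also make $K$ invertible. The matrices $GW$ and $K$ agree on $V$. By (7), $\kappa W=\lambda K\in\mathcal Z_l$. This gives a forgery at $\kappa$, and Theorem 3.1 applies. ∎

**Proof of Theorem 3.3.** If the promise determines $k$, the algorithm of [7, Theorem 3.1] is prefix-consistent under arbitrary dependence.

Conversely, suppose an algorithm is prefix-consistent for a promise with $\mathcal Z_k$ and $\mathcal Z_l$ nonempty, where $k<l$. By (F2), choose $z\in[k]^{\mathbb N}$ and $z'\in[l]^{\mathbb N}$ with arrival laws in these two sets. Changing finitely many labels preserves an arrival law, so we may take $z_1=z_2=1$.

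*Step 1: an open set on which rows 1 and 2 stay together.* Let $\mathcal M$ be the compact set of laws of binary arrays in which all rows are stationary, and rows with equal $z$-labels have equal laws. Let $\mathcal M^\circ$ be the subset where the tuple of row laws is in $\mathcal E_k$. It is a $G_\delta$ by (F1).

We use the following coupling fact. If the first $L$ symbols of two processes have laws within $\varepsilon$ in total variation, a sample of the first can be randomly transformed into a sample of the second, with these symbols changed with probability at most $\varepsilon$. Applying such transformations to each row separately, and using (F1), shows that $\mathcal M^\circ$ is dense in $\mathcal M$.

Let $A_T$ be the event that rows $1$ and $2$ are in the same cluster at all times $t\ge T$. This event is closed, so the sets $\{P\in\mathcal M:P(A_T)\ge3/4\}$ are closed. They cover $\mathcal M^\circ$. By Baire's theorem one of them has nonempty interior, and this interior contains some $P_0\in\mathcal M^\circ$. Thus there are $T$, $L\ge2$ and $\eta\in(0,1/2)$ with the following property:

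(∗) If $P\in\mathcal M$ is within $\eta$ of $P_0$ in total variation on the $L\times L$ corner, then $P(A_T)\ge3/4$.

*Step 2: windows on which the labels imitate $z'$.* Let $\sigma_1,\dots,\sigma_k$ be the row laws of $P_0$. Extend them to $\sigma\in\mathcal E_l$, with $\sigma_l$ within $\eta/(2L)$ of $\sigma_1$ in total variation on the first $L$ symbols.

Consider sequences $y\in[l]^{\mathbb N}$ whose first $L$ entries become $z_{1..L}$ when $l$ is replaced by $1$. Define $Q_y$ as follows. Draw the first $L$ rows from $P_0$, and transform those with $y_i=l$ into samples of $\sigma_l$ by a fixed coupling as above. Draw every later row independently from $\sigma_{y_i}$. Under $Q_y$, each row $i$ has law $\sigma_{y_i}$, and the $L\times L$ corner is within $\eta/2$ of its law under $P_0$.

Let $y^0$ be $z$ with its second entry changed to $l$, and let $\tau$ exchange the labels $1$ and $l$. Set $L_0=L$. Given $L_{j-1}$, let $y$ agree with $y^0$ up to position $L_{j-1}$ and with $z'$ afterwards. Both $Q_y$ and $Q_{\tau y}$ are instances for $\mathcal Z$ in which rows $1$ and $2$ have different laws. So there is $t_j\ge T$ at which these rows are separated with probability at least $3/4$ under both.

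Choose $L_j>\max(L_{j-1},N(t_j))$. Let $y^j$ agree with $z'$ on $(L_{j-1},L_j]$ and with $y^0$ elsewhere. It agrees with $y$ on all rows seen by time $t_j$. Hence
$$Q_{y^j}(A_T)\le1/4,\qquad Q_{\tau y^j}(A_T)\le1/4.$$

*Step 3: equalizing the marginals.* For an integer $J$, let
$$Q=\frac1{2J}\sum_{j=1}^J\big(Q_{y^j}+Q_{\tau y^j}\big).$$
Let $p_1$ be the uniform distribution on $\{1,l\}$, and let $p_a$ be the point mass at $a$ for $2\le a\le k$. Each index $i$ lies in at most one window. So row $i$ has law
$$\frac1J\sum_b\big((J-1)p_{z_i}(b)+r_i(b)\big)\sigma_b$$
under $Q$, for some probability vector $r_i$ on $[l]$.

Let $Q'$ have independent rows, with row $i$ distributed as $\sum_b(1-r_i(b))\sigma_b/(l-1)$. Put
$$P=\frac{JQ+(l-1)Q'}{J+l-1}.$$
The vectors $r_i$ cancel, so the law of row $i$ under $P$ is stationary and depends only on $z_i$. Thus $P\in\mathcal M$.

Take $J$ so large that $(l-1)/(J+l-1)<\eta/2$. Then $P$ is within $\eta$ of $P_0$ on the corner, while $P(A_T)\le1/4+\eta/2<3/4$. This contradicts (∗). ∎

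## 4 Examples

### 4.1 Orders of Arrival with Full Rank

**One cluster or two.** Let $p$ be the one-letter marginal of $\lambda$. If $V(\lambda)$ has dimension one, it is spanned by $p$. The identity then agrees on $V(\lambda)$ with the channel whose rows all equal $p$, so $\lambda$ is i.i.d. by (7). Hence every two-label law that is not i.i.d. has full rank, and Theorem 3.2.i applies to it.

On the other hand, every i.i.d. law is the image of the one-label law under a channel of error zero. A promise containing the one-label law and an i.i.d. law on two or more labels therefore has a forgery. In this case the necessity proof uses correctness only for almost every i.i.d. label sequence, so the impossibility holds for randomly drawn labels as well.

**Markov arrivals.** Let $\lambda$ be an irreducible stationary Markov chain with invertible transition matrix $A$. The row space of $M_{q,1}(\lambda)$ contains the rows of $A^{q+1}$. So $\lambda$ has full rank at every gap.

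**Periodic and zero-entropy arrivals.** Suppose $\lambda$ has entropy rate zero and gives every label positive frequency. In its two-sided version, $Z_0$ is a function of $(Z_i)_{i<-q}$ for every $q$. By martingale convergence, the conditional law of $Z_0$ given $Z_{-q-h..-q-1}$ tends to the point mass at $Z_0$. The union over $h$ of the row spaces of $M_{q,h}(\lambda)$ is a subspace containing these conditional laws, so it contains every unit vector. Thus $\lambda$ has full rank at every gap. This covers all periodic orders, with the period unknown.

**Generic arrivals.** The determinant of $(\lambda(a*^qb))_{a,b}$ is continuous in $\lambda$ and polynomial along segments. It is nonzero for the round-robin order $1,\dots,k,1,\dots$, so it is nonzero on an open dense subset of $\Lambda_k$. Theorem 3.2.ii therefore applies on a dense $G_\delta$ subset of every $\Lambda_k$.

### 4.2 Beyond Full Rank

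Here the rows are independent.

**Finite promises.** Suppose $\mathcal Z$ is finite. Along a forgery we may pass to a subsequence on which $\kappa_nW_n$ is constant and $W_n$ converges. Theorem 3.1 then takes a simple form: a consistent algorithm exists if and only if no member of $\mathcal Z$ equals $\lambda W$, where $\lambda$ is a member with fewer labels and $\operatorname{err}(W)=0$.

**Three clusters that look like two.** Let $\lambda$ be the arrival law of $1212\cdots$. For $0<\varepsilon\le1/2$ let
$$W_\varepsilon=\begin{pmatrix}1/2&1/2&0\\0&\varepsilon&1-\varepsilon\end{pmatrix}.$$
An image of $\lambda$ under a channel of error zero never repeats a label twice in a row, whereas $(\lambda W_\varepsilon)(22)=\varepsilon/2$. So the promise consisting of $\lambda$ and finitely many of the laws $\lambda W_\varepsilon$, with their relabellings, admits a consistent algorithm.

By (3), an array with labels drawn from $\lambda W_\varepsilon$ has the same law as one generated by two alternating non-ergodic sources. As a hidden Markov model it has order two. By (F1), each finite part of it can be imitated arbitrarily well with two ergodic sources. The guard test nevertheless finds three clusters.

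If the promise contains $\lambda$ and $\lambda W_{1/n}$ for all $n\ge2$, there is a forgery. All label frequencies are at least $1/4$, so even condition iv of Theorem 3.1 fails, although every finite part of this promise is solvable.

## 5 Outlook

For promises about the arrival law, Theorems 3.1 and 3.3 determine when the number of clusters can be dispensed with, at the two extremes of dependence between sequences. Between these extremes we have only the sufficient condition of Theorem 3.2.ii. An exact criterion for rows that are mixing along the order of arrival would presumably replace channels in the definition of a forgery by noise with memory.

Two other cases are left open. One is prefix-consistency alone when clusters may be arbitrarily rare, since a learner might then keep creating small spurious clusters without misplacing any fixed sequence. The other is an infinite number of clusters. There the separations $\gamma_l$ need not vanish for any fixed $l$, so the guard test would need another way of deciding how many guards to consult.
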